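# Principal component scores after scaling or filtering of pervasive, high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a pervasive signal and a fixed sample size $n$, the plot of the sample principal component (PC) scores becomes a linear image of the population score plot as the dimension grows. In applications, the variables are usually first scaled to unit variance or filtered by their variance. We ask whether the plot survives these steps. For $n\ge6$, we show that the normal distribution is the only noise distribution with finite positive variance for which it always does. Even under normal noise, the weight given to a variable must depend on its sample variance alone. The two steps fail in very different ways. Under a sign symmetry, scaling is nearly harmless for every noise distribution and signal strength, without moment assumptions. For one factor with normal scores, the worst possible angle between the limiting sample scores and the population scores is $(2\sqrt6+o(1))/n^2$. Filtering has no such guarantee. It can turn a continuum into two point clusters, and noise arbitrarily close to normal can make it produce any prescribed plot.

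**Keywords:** Characterization of normality, Correlation matrix, High-dimensional data, Principal component scores, Variance filtering, Visualization.

## 1 Introduction

Score plots from principal component analysis (PCA) are routinely drawn for a few individuals measured on thousands of variables. The loadings are then poorly estimated. Hellton and Thoresen (2014) explained why the plots are useful nevertheless. If the signal is pervasive, affecting a non-vanishing proportion of the variables, then the sample scores converge to a linear transformation of the population scores as the dimension $p$ grows. The sample size stays fixed, and the noise need not be normal.

This explanation concerns unprocessed data. An analyst will usually divide each variable by its sample standard deviation, or keep only the variables with the largest sample variances. When $n$ is fixed, these variances are not consistent estimates. Both steps therefore remain nonlinear functions of the noise, however many variables are measured. Does the plot still show the population scores?

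We first determine when it does so exactly (Theorem 1). We then bound the distortion caused by scaling uniformly over all noise distributions (Theorem 2), and find the sharp constant (Result 1). Finally, we show that filtering can create clusters (Result 2), and indeed any picture at all (Result 3), from data on which unprocessed PCA is asymptotically exact.

## 2 Principal component analysis

### 2.1 Methods and notation

Let $x_{ik}$ be the value of variable $k$ for individual $i$. Throughout, $n\ge6$ and $d=n-1$. Let $H=I-\mathbf 1\mathbf 1^T/n$ be the centering matrix and $\mathcal H$ its range. The centered $k$th variable is $y_k=H(x_{1k},\dots,x_{nk})^T$, with sample variance $|y_k|^2/d$.

We consider preprocessing that multiplies $y_k$ by $w(y_k)^{1/2}$ for a weight function $w\ge0$. The standardized sample scores are then $\sqrt n$ times the leading unit eigenvectors of
$$\hat\Gamma=\frac1p\sum_{k=1}^p w(y_k)\,y_ky_k^T .$$

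Powers and products of vectors, such as $u^3$ and $u^2s$, are taken entrywise. We often use the fact that a matrix which annihilates $\mathbf 1$ and commutes with all permutations is a multiple of $H$.

### 2.2 Brief summary of earlier results

For $w=1$, recovery of the span of the factor scores at fixed $n$ goes back to Connor and Korajczyk (1986). Individual scores were studied by Shen et al. (2012) and, building on Jung et al. (2012), by Hellton and Thoresen (2014). Jung (2022) separated their bias into a rotation and an estimable scaling. Bernstein et al. (2026) give almost sure limits for the errors of the loadings. These results rely on the noise adding a multiple of the identity to the limiting Gram matrix, which data-dependent weights need not preserve.

For scaled variables, El Karoui (2009), Morales-Jimenez et al. (2021) and Heiny (2022) compare sample correlation and covariance matrices as $n\to\infty$. The comparison uses conditions under which the sample variances are consistent. Theorem 2 below holds at fixed $n$ and requires no moments. For filtered variables, Johnstone and Lu (2009) prove consistency for sparse signals in normal noise. Moscovich and Rosset (2022) show that variance filtering can bias cross-validation.

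Two older ideas are close to Theorem 1. Part (a) adapts the symmetry argument for spatial sign covariance matrices (Marden, 1999; Visuri et al., 2000), with variables in the role of observations. Part (c) resembles Zinger's theorem that, for $n\ge6$, studentized residuals are uniform on their sphere only for normal samples (see Kagan et al., 1973). Our hypothesis concerns only one eigenvector of an expected matrix. To our knowledge, parts (b) and (c), Theorem 2 and Results 1–3 are new.

## 3 Data structure and preprocessing

We use the latent variable model
$$x_{ik}=v_k^Tz_i+\epsilon_{ik},$$
with the population scores $z_i\in\mathbb R^m$ held fixed. The variables are independent and identically distributed (iid). Each has its own effect $v_k$ and noise distribution $F_k$. Given these, $\epsilon_{1k},\dots,\epsilon_{nk}$ are iid from $F_k$.

Since the variables are centered, we may take $\sum_i z_i=0$. We assume that $Z=[z_1,\dots,z_n]^T$ has rank $m<d$, and denote its column space by $\mathcal S$. A generic centered variable is
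$$y=\mu+e,\qquad \mu=Zv,\qquad e=H\epsilon .$$

**Condition 1** (Pervasiveness). $P(v^Ts\neq0)>0$ for every non-zero $s\in\mathbb R^m$.

**Condition 2.** The weight $w$ is measurable, even, invariant under permutations, and positive on a set of positive measure in $\mathcal H$. Moreover, $w(y)|y|^2\le C(1+|y|^2)$ and $E\,w(y)|y|^2<\infty$.

By the law of large numbers, almost surely
$$\hat\Gamma\to\Gamma=E\,w(y)yy^T,\qquad p\to\infty .$$

**Definition 1.** The preprocessing is *exact at $Z$* if $\mathcal S$ is invariant under $\Gamma$, and all eigenvalues of $\Gamma$ on $\mathcal S$ exceed those on its orthogonal complement.

In that case the matrix of sample scores equals $ZM_p+o(1)$ for invertible matrices $M_p$. For $w=1$, the matrix $\Gamma$ is $ZE(vv^T)Z^T$ plus a multiple of $H$, so unprocessed PCA is always exact.

All our negative results occur in the simplest pervasive model.

**Example 1.** Let $m=1$ and write $z$ for the single column of $Z$. All variables have the same noise distribution $F$. The effect $v$ equals $\delta$ or $-\delta$ with probability $r/2$ each, and is zero otherwise. Here $\delta>0$ and $0<r\le1$.

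### 3.1 Examples from genomics

Scaling to unit variance corresponds to $w=|y|^{-2}$, with constant variables discarded. The Pareto scaling used in metabolomics is $w=|y|^{-1}$. A variance filter is $w=1\{|y|>t\}$, and filtering followed by scaling is $w=|y|^{-2}1\{|y|>t\}$. The default score plot of DESeq2 (Love et al., 2014) uses the 500 most variable genes, often with very small $n$.

Filters based on the median absolute deviation or the interquartile range are also common. They satisfy Condition 2 when second moments are finite, but they are not functions of $|y|$.

## 4 Asymptotic results

**Theorem 1.** *Assume Conditions 1 and 2.*

*(a) If every $F_k$ is normal with positive variance and $w$ is a function of $|y|$, the preprocessing is exact at every $Z$.*

*(b) In Example 1, let $F$ be normal with positive variance. If the preprocessing is exact on a set of $z\in\mathcal H$ of positive measure, then $w$ is almost everywhere a function of $|y|$.*

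*(c) In Example 1, let $F$ have finite positive variance. Let $w$ be a function of $|y|$ with a limit $w_\infty$ at infinity, such that $w-w_\infty$ does not change sign and is not almost everywhere zero. If the preprocessing is exact at almost every $z\in\mathcal H$, then $F$ is normal.*

**Remark 1.** Part (c) covers every non-trivial monotone function of the sample variance allowed by Condition 2, and all four explicit weights in Section 3.1. By part (b), filters based on the median absolute deviation or the interquartile range fail to be exact at almost every $z$, even for normal noise.

*Proof of Theorem 1.* Until the last step we use orthonormal coordinates on $\mathcal H\cong\mathbb R^d$, and $\varphi$ denotes the standard normal density there.

(a) Condition on $\mu\ne0$ and on the noise variance $\sigma^2$, and take the first axis along $\mu$. The conditional mean of $w(y)yy^T$ commutes with all orthogonal maps that fix $\mu$. It is therefore a multiple of the identity plus $b\,\mu\mu^T/|\mu|^2$, where $b=E\,w(y)(y_1^2-y_2^2)$. After symmetrization, $b$ is a positive multiple of
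$$\int w(y)\,e^{-|y|^2/2\sigma^2}(y_1^2-y_2^2)\Big\{\cosh\frac{|\mu|y_1}{\sigma^2}-\cosh\frac{|\mu|y_2}{\sigma^2}\Big\}dy>0 .$$
Variables with $\mu=0$ contribute a multiple of the identity. Averaging and using Condition 1 proves (a).

For (b) and (c), let $K(y)=w(y)yy^T$, and let $f$ be the law of $e$ multiplied by an independent random sign. In Example 1, $\Gamma$ equals $r(K*f)(\delta z)$ plus a multiple of the identity. Exactness at $z=\mu/\delta$ thus implies that
$$(K*f)(\mu)\,\mu\ \text{ is parallel to }\mu. \tag{1}$$

(b) Rescale so that $f$ has density $\varphi$. Since $K*\varphi$ is real analytic, (1) holds for all $\mu$. Convolution with $\varphi$ is injective on tempered distributions $G$, and
$$\mu_j\,(G*\varphi)(\mu)=\{(y_j-\partial_j)G\}*\varphi\,(\mu).$$
Hence (1) says that $(y_l-\partial_l)V_i=(y_i-\partial_i)V_l$ for all $i,l$, where $V_i=\sum_j(y_j-\partial_j)K_{ij}$. Away from the origin,
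$$V_i=y_iU,\qquad U=(|y|^2-d-1)w-y^T\nabla w .$$
The relation reduces to $(y_l\partial_i-y_i\partial_l)U=0$, so the distribution $U$ is rotation invariant.

For a rotation $O$, the difference $D=w-w\circ O$ therefore satisfies $y^T\nabla D=(|y|^2-d-1)D$. This means that $|y|^{d+1}e^{-|y|^2/2}D(y)$ is invariant under dilations. It tends to zero at infinity by Condition 2, so $D=0$ almost everywhere. Averaging over $O$ proves (b).

(c) *Step 1: a homogeneous convolution.* Write $w(s)$ for the value of $w$ at radius $s$, and let $W(t)=\int_1^t s\,w(s)\,ds$. The matrix $J(y)=K(y)+W(|y|)I$ is the distributional Jacobian of $W(|y|)y$. It is locally integrable and grows at most quadratically. Thus $J*f$ is a well-defined symmetric matrix field with curl-free rows, and $J*f=\nabla^2\Psi$ for some distribution $\Psi$.

The gradient of $\mu^T\nabla\Psi-\Psi$ is $(J*f)(\mu)\mu$, which is parallel to $\mu$ almost everywhere by (1). So $\mu^T\nabla\Psi-\Psi$ is rotation invariant. For any rotation $O$, Euler's relation now shows that $\Psi-\Psi\circ O$ is homogeneous of degree one. Its Hessian is $J*\nu$, where $\nu=f-f_O$ and $f_O$ is the image of $f$ under $O^T$. Hence $J*\nu$ is homogeneous of degree zero.

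Because $f$ has mean zero and isotropic covariance, $\nu$ annihilates polynomials of degree at most two. The $(1,2)$ entry of $J*\nu$ is therefore $T*\nu$, where
$$T(y)=\{w(y)-w_\infty\}y_1y_2 .$$

*Step 2: $T*\nu=0$.* For $\chi\in C_c^\infty$ and $\lambda\ge1$, homogeneity gives
$$\int (T*\nu)\chi=\lambda^2\int G_\lambda(x/\lambda)\,\nu(dx),\qquad G_\lambda(x)=\int\lambda^{-2}T(\lambda\mu)\chi(\mu-x)\,d\mu .$$
Uniformly in $\lambda$, the function $G_\lambda$ and its first three derivatives are bounded by $C(1+|x|^2)$. So $G_\lambda$ differs from its quadratic Taylor polynomial at zero by at most $C\min(|x|^3,|x|^2)$. It follows that
$$\Big|\int (T*\nu)\chi\Big|\le C\int\min(|x|^3/\lambda,\,|x|^2)\,|\nu|(dx),$$
which tends to zero as $\lambda\to\infty$.

*Step 3: the Fourier transform $\hat f$ is constant on arbitrarily small spheres about the origin.* We use Wiener's local lemma for the algebra $\mathcal A=L^1\{(1+|y|)^2dy\}$ (Reiter and Stegeman, 2000). It states that if $k\in\mathcal A$ and $\hat k(\xi)\ne0$, then some $k'\in\mathcal A$ satisfies $\hat k\hat k'=1$ near $\xi$.

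Suppose that $\hat f$ is non-constant on every centered sphere of positive radius inside an open ball $\mathcal U$ about the origin. For each non-zero $\xi\in\mathcal U$ we can then choose $O$ with $\hat\nu(\xi)\ne0$. Apply the lemma to $k=\nu*\varphi$. Every Schwartz function $\chi$ with $\hat\chi$ supported near $\xi$ satisfies $T*\chi=T*k*k'*\chi=0$. Hence $\hat T$ vanishes on $\mathcal U\setminus\{0\}$.

On $\mathcal U$, the transform $\hat T$ therefore agrees with that of a polynomial $q$. This polynomial is the convolution of $T$ with a Schwartz function. Since $T(y)=o(|y|^2)$, it is affine.

Take a radial Schwartz function $\chi\ge0$, not identically zero, with $\hat\chi$ supported in $\mathcal U$. It is analytic, and so positive almost everywhere. Then
$$\int\{w(y)-w_\infty\}y_1^2y_2^2\,\chi(y)\,dy=\int q(y)\,y_1y_2\,\chi(y)\,dy=0,$$
contradicting the assumption on $w$.

*Step 4: normality.* Let $\phi$ be the characteristic function of $F$. In the original coordinates, $\hat f(\xi)=\operatorname{Re}\prod_i\phi(\xi_i)$ for $\xi\in\mathcal H$. On a sufficiently small sphere from Step 3, consider the points
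$$\xi=(\sqrt{s_1},-\sqrt{s_1},\sqrt{s_2},-\sqrt{s_2},\sqrt{s_3},-\sqrt{s_3},0,\dots,0).$$
With $\psi(s)=\log|\phi(\sqrt s)|^2$, the sum $\psi(s_1)+\psi(s_2)+\psi(s_3)$ is constant on a simplex $s_1+s_2+s_3=s_0$. Comparing with $(s_1+s_2,0,s_3)$ shows that $\psi$ is additive on $[0,s_0]$. Being continuous, it is linear there.

Thus $\epsilon_1-\epsilon_2$ has the moments of a normal variable, and so is normal. By Cramér's (1936) theorem, independent summands of a normal variable are normal. ∎

We next quantify the failure of exactness for scaling, $w=|y|^{-2}$. Condition 2 then holds for all distributions. We require that effects in the two directions are equally likely, or that the noise is symmetric.

**Condition 3** (Sign symmetry). The pair $(v,e)$ has the same law as $(-v,e)$, or the same law as $(v,-e)$.

Let $\theta$ be the largest principal angle between $\mathcal S$ and the span of $m$ leading eigenvectors of $\Gamma$. Let $Q$ project onto the orthogonal complement of $\mathcal S$ in $\mathcal H$. With $0/0=0$, put
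$$R^2=|\mu|^2+|e|^2,\qquad A_0=E\frac{\mu\mu^T}{R^2},\qquad \alpha=\operatorname{tr}A_0,\qquad \rho=\frac{\alpha}{\lambda_m(A_0)},$$
where $\lambda_m$ is the $m$th largest eigenvalue. The number $\rho$ compares the total signal with the weakest factor. It equals one when $m=1$.

Finally, let $h$ and $g$ be the maxima of $\max_is_i^2$ and $|s^3|$ over unit vectors $s\in\mathcal S$. Thus $h$ is the largest leverage, $h\ge1/n$ and $g\le h$.

**Theorem 2.** *Let $w=|y|^{-2}$ and assume Conditions 1 and 3. All constants below are absolute.*

*(a) We have $\sin\theta\le4\rho/(n-5)$.*

*(b) If $\rho\le(n-5)/8$, then $\sin\theta\le C\rho\,(g/n+h^3)$.*

*(c) If $m=1$, $n\ge13$ and $u_0=z/|z|$, the leading unit eigenvector of $\Gamma$ is, up to sign,*
$$u_0+\frac{4\eta}{n}\,Qu_0^3+O(h^3),\qquad |\eta|\le\frac12+\frac4n,$$
*where the remainder is measured in Euclidean norm and*
$$\eta=\frac1\alpha E\Big[\frac{|\mu|^2}{R^2}\Big(1-\frac{2|\mu|^2}{R^2}\Big)\frac{\sum_ie_i^4}{R^4}\Big]. \tag{2}$$

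*Proof of Theorem 2.* We use two lemmas, proved in the Appendix. The symbol $E_\pi$ denotes the average over all permutations of the entries of $\omega$.

**Lemma 1.** *Let $\omega\in\mathcal H$ and $u,s\in\mathcal S$ be unit vectors. Then $E_\pi\omega=0$, $E_\pi\omega\omega^T=H/d$ and $E_\pi|\omega^Ts|^k\le C_kh^{k/2}$. Moreover,*
$$E_\pi\{(\omega^Tu)^2(\omega^Ts)Q\omega\}=\Big\{\frac1n\sum_i\omega_i^4+O(n^{-2})\Big\}Q(u^2s).$$

**Lemma 2.** *Let $\epsilon_1,\dots,\epsilon_n$ be iid from any distribution, and let $R^2=\tau^2+|e|^2$ with $\tau>0$. Then*
$$E\frac{\sum_ie_i^4}{R^6}\le\Big(\frac12+\frac4n\Big)E\frac1{R^2}.$$

Write $\mu=aRu$ and $e=bR\omega$, with $a,b\ge0$ and unit vectors $u,\omega$. Put $c=u^T\omega$ and $\kappa=4a^2b^2\le\min(1,4a^2)$. If $R=0$, take $a=b=0$. Terms containing an undefined unit vector then always carry a zero factor.

The matrix $N=w(y)yy^T$ has trace at most one, and
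$$(1+2abc)N=(au+b\omega)(au+b\omega)^T.$$
Multiplying by $1-2abc$ gives the identity
$$N=P_0+P_1+\kappa c^2N, \tag{3}$$
where
$$P_0=a^2uu^T+b^2\omega\omega^T-\tfrac12\kappa c\,(u\omega^T+\omega u^T),$$
$$P_1=ab(u\omega^T+\omega u^T)-2abc\,(a^2uu^T+b^2\omega\omega^T).$$
The matrix $P_1$ is odd in each of $\mu$ and $e$. By Condition 3 it has mean zero, also after multiplication by a power of $\kappa c^2$. Since $e$ is exchangeable given $\mu$, Lemma 1 gives
$$\Gamma=\frac{Eb^2}{d}H+A+B,\qquad A=E\Big(a^2-\frac\kappa d\Big)uu^T,\qquad B=E\,\kappa c^2N .$$
Here $A$ has range $\mathcal S$, $B$ is positive semidefinite, and
$$(1-4/d)A_0\preceq A\preceq A_0,\qquad \|B\|\le\operatorname{tr}B\le4\alpha/d. \tag{4}$$

(a) Let $U$ contain $m$ leading orthonormal eigenvectors of $A+B$, and let $\Lambda$ be the diagonal matrix of their eigenvalues. These eigenvalues are at least $\lambda_m(A)$. As $QA=0$, we have
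$$QU\Lambda=QBU. \tag{5}$$
Hence $\sin\theta=\|QU\|\le\|B\|/\lambda_m(A)\le4\rho/(n-5)$.

(b) Inserting (3) twice into $B$ gives
$$B=E(\kappa c^2+\kappa^2c^4)P_0+E\,\kappa^3c^6N .$$
For a unit vector $s\in\mathcal S$,
$$QP_0s=(b^2\omega^Ts-\tfrac12\kappa c\,u^Ts)\,Q\omega .$$
By Lemma 1, the term containing $c^6$ is $O(\alpha h^3)$. The term containing $c^4$ also contributes $O(\alpha h^3)$ to $QBs$, since for every unit vector $x$ the Cauchy–Schwarz inequality gives
$$E_\pi\, c^4(|\omega^Ts|+|c|)\,|\omega^Tx|\le Ch^{5/2}d^{-1/2}\le C'h^3 .$$
Applying the last formula of Lemma 1 to the remaining term,
$$QBs=\frac1nE\Big[\kappa\Big(\sum_i\omega_i^4\Big)Q\big\{b^2u^2s-\tfrac12\kappa(u^Ts)u^3\big\}\Big]+O(\alpha h^3). \tag{6}$$
Hölder's inequality gives $|u^2s|\le g$, so $|QBs|\le C\alpha(g/n+h^3)$. Splitting $U$ in (5) into its components inside and outside $\mathcal S$ yields
$$\lambda_m(A)\|QU\|\le C\alpha(g/n+h^3)+\|B\|\,\|QU\| .$$
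The assumption on $\rho$ gives $\|B\|\le\lambda_m(A)/2$, and (b) follows.

(c) For $m=1$, equation (6) reads $QBu_0=(4\alpha\eta/n)Qu_0^3+O(\alpha h^3)$. Apply Lemma 2 given $(v,F)$, with $\tau=|\mu|$. Since $|1-2a^2|\le1$, this proves the bound on $\eta$.

By (a), the leading eigenvector is proportional to $u_0+x$ with $x=Qx$. It satisfies $(\lambda I-QBQ)x=QBu_0$, where $\lambda$ is the largest eigenvalue of $A+B$. By (4), we have $\lambda-\|B\|\ge\alpha/3$ and
$$(\lambda I-QBQ)^{-1}=\alpha^{-1}\{I+O(1/n)\}.$$
Thus $x=(4\eta/n)Qu_0^3+O(h^3)$. Normalization changes the vector by $O(|x|^2)=O(h^4)$. ∎

**Remark 2.** Without Condition 3, $\Gamma$ contains the further term
$$EP_1=-\frac{2n}{(n-1)(n-2)}E\Big[\frac{\sum_ie_i^3}{R^4}\,H\operatorname{diag}(\mu)H\Big].$$
It is of first order in the effects, while $A$ is of second order. Condition 3 removes this interaction between skewed noise and weak effects that share a sign.

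## 5 Implications for the visualization of scores

For scaling, Theorem 2(c) identifies the shape of the distortion. Let $\tilde z=\sqrt n\,u_0$ and $m_j=n^{-1}\sum_i\tilde z_i^j$. The limiting sample scores are
$$\hat z_i=\tilde z_i+\frac{4\eta}{n^2}\big(\tilde z_i^3-m_4\tilde z_i-m_3\big)+O(\sqrt n\,h^3).$$
To this order, the noise distribution and the signal strength enter only through the bounded number $\eta$. This allows us to find the worst case.

**Result 1.** *Let $m=1$, and obtain $z$ by centering the first $n$ terms of an iid standard normal sequence. Given $z$, let $\Theta_n$ be the supremum of $\theta$ under scaling, over all laws of $(v,F)$ satisfying Conditions 1 and 3. Then, almost surely,*
$$n^2\,\Theta_n\to2\sqrt6,\qquad n\to\infty .$$

The supremum includes Cauchy noise and arbitrarily weak pervasive signals.

Filtering behaves differently. We first consider keeping a small share of the variables, such as a fixed number of the most variable genes.

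**Result 2.** *In Example 1, let $n$ be even, let $z$ have distinct entries, and let $F$ have density proportional to $\exp(-|x|^\beta)$ with $\beta\ge2$. Apply PCA to the $k_p\ge1$ variables with the largest sample variances, where $k_p/p\to0$. As $p\to\infty$, the proportion of variance explained by the first component tends to one in probability. Up to a common sign, its standardized scores satisfy*
$$\hat z_i\ \overset{P}{\longrightarrow}\ \begin{cases}\sqrt n\,z_i/|z|,&\beta=2,\\[2pt] \operatorname{sign}(z_i-\operatorname{median}z),&\beta>2.\end{cases}$$

For any $\beta>2$, equally spaced individuals are therefore displayed as two point clusters. Neither the plot nor the explained variance indicates that the clusters are artifacts.

Even a very mild filter has no distribution-free guarantee. The condition on $z$ in the next result holds for almost every $z$.

**Result 3.** *In Example 1, suppose that $\pi z\ne\pm z$ for every permutation $\pi$ other than the identity. Fix $r$, a threshold $t>0$, a tolerance $0<\varepsilon<1$, and any orthonormal $q_1,q_2\in\mathcal H$. There exist $\delta>0$ and a symmetric finite normal mixture $F$, within total variation distance $\varepsilon$ of $N(0,1)$, with the following property. For $w=1\{|y|>t\}$, the two largest eigenvalues of $\Gamma$ are simple, and their unit eigenvectors are, up to sign, within $\varepsilon$ of $q_1$ and $q_2$.*

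The expected proportion of discarded variables is at most $n\varepsilon+P(\chi^2_{n-1}\le t^2)$. Removing less than one percent of the variables can thus produce any prescribed standardized plot, to any accuracy. The proofs of Results 1–3 are in the Appendix.

These effects arise because the same noise enters both the weights and the plot. Suppose instead that the weights are computed from separate individuals, so that $w$ is independent of $\epsilon$ given $(v,F)$. If the expectations are finite, $\Gamma$ is then $ZE(wvv^T)Z^T$ plus a multiple of $H$. Exactness is restored whenever $E(wvv^T)$ is non-singular.

## 6 Conclusion

For unprocessed data, pervasiveness gives an asymptotically exact score plot whatever the shape of the noise. After scaling or variance filtering, this property characterizes the normal distribution. Under sign symmetry, scaling loses very little and removes the need for moment assumptions. Filtering can change the plot completely.

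Our results concern the limit $p\to\infty$, and we have not determined how many variables are needed before the effects become visible. Convergence in Result 2 may be slow, and Result 3 uses a weak signal and a noise distribution tailored to the sample. The model also excludes noise whose distribution depends on the individual, such as binomial genotype noise. Allele frequency scaling and filtering would be natural to study next.

## Appendix

**Proof of Lemma 1.** The first two identities follow from permutation invariance.

For the moments we use Maurey's (1979) martingale. Order the entries so that $|\omega_1|\ge\dots\ge|\omega_n|$, and reveal $\pi(1),\pi(2),\dots$ in the sum $\sum_i\omega_is_{\pi(i)}$. Two possible values of $\pi(i)$ can be coupled by a transposition with a later position, which changes the sum by at most $4|\omega_i|\sqrt h$. Azuma's inequality bounds the two-sided tail at $x$ by $2\exp\{-x^2/(32h)\}$, and the moment bounds follow.

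On $\mathcal H$, a homogeneous symmetric quartic is a combination of $\sum_i x_i^4$ and $|x|^4$. Hence
$$E_\pi(\omega^Tx)^4=\zeta\sum_ix_i^4+\zeta'|x|^4 .$$
Let $S=\sum_i\omega_i^4\le1$. At $x=H(1,0,\dots,0)^T$, the left side is $S/n$, and both $\sum_i x_i^4$ and $|x|^4$ are $1+O(1/n)$. At $x=(1,-1,0,\dots,0)^T$, we get $(2nS+6)/(nd)=2\zeta+4\zeta'$. Solving gives $\zeta=S/n+O(n^{-2})$.

Now polarize at $(u,u,s,x)$ with $x=Qx$. The $\zeta'$ term vanishes because $x$ is orthogonal to $u$ and $s$, which proves the last formula. ∎

**Proof of Lemma 2.** We write $R^{-2}$ as a Laplace integral, a standard device for self-normalized sums (see Giné et al., 1997). A second auxiliary variable undoes the centering.

Let $\tilde E$ refer to the probability law of $(\epsilon,t,b)$, with $t>0$ and $b\in\mathbb R$, that is proportional to
$$\sqrt t\,\exp\Big\{-t\tau^2-t\sum_i(\epsilon_i-b)^2\Big\}\,F^{\otimes n}(d\epsilon)\,dt\,db .$$
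Integrating over $b$ leaves a constant times $e^{-tR^2}$. So the law of $\epsilon$ is its original law weighted by $R^{-2}$, and $X=tR^2$ is standard exponential and independent of $\epsilon$.

Given $(t,b)$, the $\epsilon_i$ are iid with all moments finite. Let $\sigma^2$ and $\mu_4$ be their conditional second and fourth central moments. Under this conditional law, $E|e|^2=d\sigma^2$ and
$$\operatorname{var}|e|^2=\frac{d^2}n\Big(\mu_4-\frac{n-3}{n-1}\sigma^4\Big),\qquad E\sum_ie_i^4\le\frac{d^2}n(\mu_4+3\sigma^4).$$
The inequality follows by expanding $e_1=\sum_jH_{1j}\epsilon_j$ and using $\sum_jH_{1j}^2=d/n$. Consequently
$$E\sum_ie_i^4\le\operatorname{var}|e|^2+\frac4n(E|e|^2)^2 .$$
Multiply by $t^2$ and average over $(t,b)$. The law of total variance and Jensen's inequality give
$$2\,\tilde E\frac{\sum_ie_i^4}{R^4}=\tilde E\,t^2\sum_ie_i^4\le\widetilde{\operatorname{var}}\,X+\frac4n\tilde EX^2=1+\frac8n .$$
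This is the claim. ∎

**Proof of Result 1.** Almost surely $h=O(\log n/n)$. By the law of large numbers, $n^2|Qu_0^3|^2\to E(X^3-3X)^2=6$, where $X$ is standard normal. Theorem 2(c) therefore gives
$$n^2\theta=4\sqrt6\,|\eta|+o(1),$$
uniformly over the laws considered. It follows that $\limsup n^2\Theta_n\le2\sqrt6$.

For the lower bound, fix $\tau>0$. Take $v=\pm\tau/|z|$ and $\epsilon_i=\pm\sqrt{G_i}$, with independent fair signs and iid gamma variables $G_i$ of shape $1/n$ and unit scale. Then $T=|\epsilon|^2$ is standard exponential and independent of $\epsilon/|\epsilon|$. Also,
$$E\frac{\sum_i\epsilon_i^4}{T^2}=\frac{1+1/n}2,\qquad E|e-\epsilon|^2=\frac1n .$$
The integrands in (2) and in $\alpha$ are Lipschitz functions of $e$, with constants depending only on $\tau$. Hence, with $Y=\tau^2/(\tau^2+T)$,
$$\lim_{n\to\infty}\eta=\frac{E\,Y(1-2Y)(1-Y)^2}{2\,EY}\ge\frac12-\frac{2\,EY^2}{EY}.$$
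We have $EY^2\le\tau^2$, while $EY/\tau^2\to\infty$ as $\tau\to0$. Thus $\liminf n^2\Theta_n\ge2\sqrt6$. ∎

**Proof of Result 2.** Let $\sqrt n\,q$ be the claimed limit, and put $G(\xi)=\sum_i|\xi_i|^\beta$. Given $|y|>t$, the pair formed by $\xi=(vz+\epsilon)/t$ and $v$ has law proportional to
$$\exp\{-t^\beta G(\xi-vz/t)\}\,1\{|H\xi|>1\}\,d\xi\,P(dv). \tag{7}$$
We show that
$$E\{\min(|\xi-q|^2,|\xi+q|^2)\mid |y|>t\}\to0,\qquad t\to\infty. \tag{8}$$

On $\{|H\xi|\ge1\}$, Hölder's inequality gives $G(\xi)\ge\gamma|\xi|^\beta\ge\gamma$, where $\gamma=n^{1-\beta/2}$. Let $\mathcal B$ be the part of this region where $G=\gamma$. For $\beta=2$ it is the unit sphere of $\mathcal H$. For $\beta>2$ it consists of the vectors in $\mathcal H$ with entries $\pm n^{-1/2}$.

Uniformly on bounded sets,
$$t^\beta G(\xi-vz/t)=t^\beta G(\xi)-t^{\beta-1}\{L(\xi,v)+o(1)\},\qquad L(\xi,v)=v\,z^T\nabla G(\xi).$$
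On $\mathcal B$ we have $L=\beta\gamma\,v\,z^T\xi$. Its maximum $M$ over $\mathcal B\times\{0,\pm\delta\}$ is attained only at $\pm(q,\delta)$.

The ball of radius $t^{-2}$ about $(1+2t^{-2})q$ lies in $\{|H\xi|>1\}$. Integrating over it with $v=\delta$ shows that the total mass of (7) is at least
$$\exp[-\gamma t^\beta+\{M-o(1)\}t^{\beta-1}].$$

Fix $\varepsilon>0$. By compactness, there are $c>0$ and a bounded open neighborhood $\mathcal N$ of $\mathcal B$ such that $L\le M-2c$ at all points of $\mathcal N$ at distance at least $\varepsilon$ from $\pm q$. For large $t$, these points have mass at most $\exp\{-\gamma t^\beta+(M-c)t^{\beta-1}\}$.

On the rest of the region outside $\mathcal N$, we have $G(\xi-vz/t)\ge\gamma+c'(1+|\xi|^2)$ for some $c'>0$ and all large $t$. Both parts are negligible relative to the total mass, even when weighted by $1+|\xi|^2$. This proves (8).

Now let $t$ be the $(k_p+1)$th largest of the norms $|y_k|$. It tends to infinity in probability. Given $t$, the retained variables, in random order, are iid from the law of $y$ given $|y|>t$. By (8),
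$$\frac1{k_pt^2}\sum_{\text{retained }k}y_ky_k^T\overset{P}{\longrightarrow}qq^T,$$
which gives both assertions. ∎

**Proof of Result 3.** Choose unit vectors $a_1,a_2\in\mathcal H$ so close to $q_1,q_2$ that the two non-zero eigenvalues of $2^na_1a_1^T+a_2a_2^T$ are simple, with eigenvectors within $\varepsilon/2$ of $q_1,q_2$. We can also require the following for $j=1,2$:

(i) If $\sigma:\{1,\dots,n\}\to\{1,\dots,n\}$ is not a bijection, then $|H(a_{j,\sigma(1)},\dots,a_{j,\sigma(n)})^T|\ne|a_j|$.

(ii) $z^Ta_j\ne0$, and $|z^T\pi a_j|\ne|z^Ta_j|$ for every permutation $\pi$ other than the identity.

Indeed, each requirement excludes finitely many proper algebraic subsets of $\mathcal H$. For (i), the difference of the two centered sums of squares is translation invariant, and it is a non-zero polynomial because $\sigma$ omits a coordinate. For (ii), use the assumption on $z$.

Choose $0<c_j<|z^Ta_j|<c_j'$ so that $|z^T\pi a_j|$ lies in $[c_j,c_j']$ only for the identity. Assign the centers $b=10t,20t,30t,40t$ to the four pairs $(j,c)$ with $c\in\{-c_j,c_j'\}$. For each pair, form the group of $n$ points
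$$b+(t+\delta c)\,a_{ji},\qquad i=1,\dots,n,$$
and the group of their negatives. Give each of these points mass $p_j$, where $p_1=2p_2$ and $4n(p_1+p_2)=\varepsilon$. Give the remaining mass $1-\varepsilon$ to $N(0,1)$.

We now let $\delta\to0$, holding fixed the mixture labels, the normal draws and $v/\delta$. Let $\mathcal G$ be the event that $\epsilon$ is a permutation of one complete group.

Outside $\mathcal G$, the limit of $|y|$ is almost surely different from $t$. If some entry is normal, the limit has a continuous distribution. If two groups occur, it exceeds $t$. Otherwise a point is repeated, and (i) applies. By dominated convergence, the contribution to $\Gamma$ from outside $\mathcal G$ converges. Its limit is a multiple of $H$, by exchangeability. The contribution from $\mathcal G\cap\{v=0\}$ is also a multiple of $H$.

On $\mathcal G\cap\{v\ne0\}$ we have, up to an overall sign, $y=(t+\delta c)\pi a_j\pm\delta z$. Hence
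$$|y|=t+\delta(c\pm z^T\pi a_j)+O(\delta^2).$$
Put $s=|z^T\pi a_j|$. For small $\delta$, the number of the four choices of $c$ and sign that pass the filter is
$$1\{s>c_j\}+1+1\{s<c_j'\}.$$
This is three for the identity and two for every other permutation. Since $\sum_\pi(\pi a_j)(\pi a_j)^T$ is a multiple of $H$, we obtain
$$\Gamma\to\gamma H+r\,t^2p_2^n\,(2^na_1a_1^T+a_2a_2^T),\qquad\delta\to0,$$
for some number $\gamma$.

Fix $\delta$ so small that the two leading eigenvalues are simple, their eigenvectors are within $3\varepsilon/4$ of the targets, and $P(|y|=t)=0$. Replace each atom by a normal distribution centered at it, with a common small variance. By dominated convergence, this changes $\Gamma$ arbitrarily little. The resulting $F$ is symmetric and still gives weight $1-\varepsilon$ to $N(0,1)$. ∎

## References

Bernstein, A., Goldberg, L.R., Gunther, N., Kercheval, A., Lan, T., Lin, Y., Yao, D., 2026. Principal component error in high-dimensional factor models. arXiv:2609.20550.

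Connor, G., Korajczyk, R.A., 1986. Performance measurement with the arbitrage pricing theory: a new framework for analysis. J. Financ. Econ. 15, 373–394.

Cramér, H., 1936. Über eine Eigenschaft der normalen Verteilungsfunktion. Math. Z. 41, 405–414.

El Karoui, N., 2009. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. Ann. Appl. Probab. 19, 2362–2405.

Giné, E., Götze, F., Mason, D.M., 1997. When is the Student t-statistic asymptotically standard normal? Ann. Probab. 25, 1514–1531.

Heiny, J., 2022. Large sample correlation matrices: a comparison theorem and its applications. arXiv:2201.00916.

Hellton, K., Thoresen, M., 2014. Asymptotic distribution of principal component scores connected to pervasive, high-dimensional eigenvectors. arXiv:1401.2781. Later titled: When and why are principal component scores a good tool for visualizing high-dimensional data?

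Johnstone, I.M., Lu, A.Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. J. Am. Statist. Assoc. 104, 682–693.

Jung, S., 2022. Adjusting systematic bias in high dimensional principal component scores. Statist. Sinica 32. arXiv:1708.05026.

Jung, S., Sen, A., Marron, J.S., 2012. Boundary behavior in high dimension, low sample size asymptotics of PCA. J. Multivariate Anal. 109, 190–203.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. Characterization Problems in Mathematical Statistics. Wiley, New York.

Love, M.I., Huber, W., Anders, S., 2014. Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. Genome Biol. 15, 550.

Marden, J.I., 1999. Some robust estimates of principal components. Statist. Probab. Lett. 43, 349–359.

Maurey, B., 1979. Construction de suites symétriques. C. R. Acad. Sci. Paris 288, 679–681.

Morales-Jimenez, D., Johnstone, I.M., McKay, M.R., Yang, J., 2021. Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. Statist. Sinica 31. arXiv:1810.10214.

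Moscovich, A., Rosset, S., 2022. On the cross-validation bias due to unsupervised preprocessing. J. R. Statist. Soc. B 84. arXiv:1901.08974.

Reiter, H., Stegeman, J.D., 2000. Classical Harmonic Analysis and Locally Compact Groups, 2nd ed. Oxford University Press, Oxford.

Shen, D., Shen, H., Zhu, H., Marron, J.S., 2012. High dimensional principal component scores and data visualization. arXiv:1211.2679.

Visuri, S., Koivunen, V., Oja, H., 2000. Sign and rank covariance matrices. J. Statist. Plann. Inference 91, 557–575.
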